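# The Approximation Threshold of Weakly Submodular Modality Selection under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Modalities can be worth more together than apart, so their utility for prediction need not be submodular. The submodularity ratio $\gamma\in(0,1]$ measures this effect. Under a cardinality constraint, greedy selection attains the optimal approximation ratio $1-e^{-\gamma}$. Under a matroid constraint, such as one sensor per site, the optimal ratio was only known to lie between orders $\gamma^2\log(1/\gamma)$ and $\gamma$. We prove that it is $(1+o(1))\gamma^{3/2}$ as $\gamma\to0$. For partition and transversal matroids we determine it exactly for every $\gamma$. It equals $1-e^{-\gamma\tau}$, where $\tau-(1-\gamma)\tau e^{-\tau}=\gamma$. The algorithms run in polynomial time. Beating this ratio takes exponentially many utility evaluations, even when the utility is the mutual information with a binary label.

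## 1 Introduction

Modality selection asks for the most useful set of data sources that fits a budget. Cheng et al. (2022) measure the utility of a set by the reduction in prediction loss that it allows. Under cross-entropy loss, this is its mutual information with the label. For $\epsilon$-approximately conditionally independent modalities, they show that greedy selection of $q$ modalities obtains a $1-1/e$ fraction of the optimum, less $q\epsilon$. They also suggest handling other constraints by importing results from submodular optimization.

How much of that theory survives when submodularity is only approximate? An additive loss can exceed the whole utility, so the standard form of this question uses the scale-free *submodularity ratio* $\gamma$ of Das and Kempe (2011). For a cardinality constraint, the answer is $1-e^{-\gamma}$ (Das and Kempe, 2011; Harshaw et al., 2019).

Many budgets are matroid constraints instead: a quota for each device, one encoder per input stream, or one sensor per site. For submodular utilities such constraints cost nothing extra (Calinescu et al., 2011). For $\gamma<1$ their cost has been open since Chen, Feldman and Karbasi (2018).

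Define $\tau(\gamma)\in(0,1]$ and $\alpha(\gamma)$ by

$$
\tau-(1-\gamma)\,\tau e^{-\tau}=\gamma,\qquad \alpha(\gamma)=1-e^{-\gamma\tau}. \tag{1}
$$

The left side is increasing in $\tau$, so the root is unique. As $\gamma\to0$, we have $\tau=\sqrt\gamma-O(\gamma)$ and $\alpha=\gamma^{3/2}-O(\gamma^2)$. This paper contributes the following.

- A polynomial-time algorithm with ratio $\alpha(\gamma)-\varepsilon$ for partition and transversal matroids.
- A polynomial-time algorithm with ratio $\gamma^{3/2}-O(\gamma^2)$ for all matroids.
- An exponential query lower bound for ratio $\alpha(\gamma)+\varepsilon$, already for partition matroids. Thus matroid constraints are strictly harder than cardinality constraints for every $\gamma<1$.

| $\gamma$ | Chen et al. (2018) | Fu et al. (2026) | $\alpha(\gamma)$, optimal for partition matroids | Previous upper bound $1-e^{-\gamma}$ |
|---|---|---|---|---|
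| $0.9$ | $0.224$ | $0.556$ | $0.570$ | $0.593$ |
| $0.5$ | $0.111$ | $0.240$ | $0.285$ | $0.393$ |
| $0.1$ | $0.008$ | $0.016$ | $0.030$ | $0.095$ |
| $\to0$ | $\sim\gamma^2$ | $\sim\frac12\gamma^2\log\frac1\gamma$ | $\sim\gamma^{3/2}$ | $\sim\gamma$ |

## 2 Preliminaries

We first fix the problem and then recall the tools from submodular optimization that we use.

### 2.1 Notation and Setup

Let $V$ be a set of $n$ modalities. A *utility* is a nondecreasing function $f:2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. We write $f(W\mid S)=f(S\cup W)-f(S)$. Algorithms may evaluate $f$ on any set, feasible or not.

**Assumption 1 ($\gamma$-weak submodularity).** For a known $\gamma\in(0,1]$ and all $S,W\subseteq V$,

$$
\sum_{e\in W}f(e\mid S)\ \ge\ \gamma\, f(W\mid S).
$$

The case $\gamma=1$ is submodularity. It covers the mutual information $I(S;Y)$ when the modalities are conditionally independent given the label $Y$ (Krause and Guestrin, 2005).

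### 2.2 Submodular Optimization

The feasible sets are the independent sets of a matroid $M$, given by an independence oracle. Loops are discarded. We write $\mathrm{OPT}$ for the largest utility of an independent set, $M/X$ for contraction, and $P(M)$ for the convex hull of the indicator vectors of independent sets.

A *partition matroid* divides $V$ into groups and puts a quota on each. A *transversal matroid* is given by a list of slots, each accepting certain elements. A set is independent if its elements can be placed in distinct slots that accept them. Partition matroids are transversal.

For $y\in\mathbb R_{\ge0}^V$, let $|y|=\sum_e y_e$ and $y(C)=\sum_{e\in C}y_e$. Let $R(y)$ contain each $e$ independently with probability $1-e^{-y_e}$. The *Poisson extension* of $f$ is $F(y)=\mathbb E f(R(y))$.

## 3 Modality Selection under Matroid Constraints

Section 3.1 relates abstract utilities to prediction. Section 3.2 gives the algorithms, and Section 3.3 the lower bound. All proofs are in the appendices.

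### 3.1 Utility Function

Prediction utilities have no structure beyond monotonicity, even for a binary label. This is a standard consequence of secret sharing (Benaloh and Leichter, 1988; see Rauh, 2017).

**Proposition 1.** *For every utility $f$ with $f(V)\le1$, there are finite-valued modalities and a uniform binary label $Y$ such that every $S\subseteq V$ has $I(S;Y)=f(S)$ bits and Bayes accuracy $(1+f(S))/2$.*

Lower bounds for utilities therefore apply to binary classification, under both cross-entropy and zero-one loss.

### 3.2 Modality Selection via Weak Submodularity

Both algorithms start by running the continuous greedy method of Calinescu et al. (2011) for a limited time.

**Algorithm 1 (continuous greedy for time $T\le1$).**

1. Set $y=0$.
2. For $\ell=1,\dots,L$, estimate the weights $\mathbb E f(e\mid R(y))$ by sampling, find a maximum-weight base $B_\ell$, and add $(T/L)\mathbf 1_{B_\ell}$ to $y$.
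3. Return $x=\frac1L\sum_\ell\mathbf 1_{B_\ell}$.

**Proposition 2.** *Under Assumption 1, Algorithm 1 can be run in time $\mathrm{poly}(n,1/\gamma,1/\varepsilon)$ so that $\mathbb E F(Tx)\ge(1-e^{-\gamma T}-\varepsilon)\,\mathrm{OPT}$.*

This analysis is routine. The difficulty is rounding, because $R(Tx)$ may owe almost all its value to elements that cannot be selected together.

Two elements compete for a given slot with probability of order $T^2$. By Assumption 1, they are jointly worth at most $1/\gamma$ times their separate contributions. Filling the slot with probability $1$, instead of about $T$, pays for this loss as long as $T^2\lesssim\gamma$. Equation (1) is the exact break-even point.

**Theorem 1.** *Let $M$ be a transversal matroid given by its slots. Run Algorithm 1 with $T=\tau(\gamma)$ and assign each $B_\ell$ to the slots. Independently for each slot, draw a uniform $\ell$ and select the element that $B_\ell$ places there, if any. Under Assumption 1, the selected set $X$ is independent and*

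$$
\mathbb E f(X)\ge(\alpha(\gamma)-\varepsilon)\,\mathrm{OPT}.
$$

A general matroid has no slots, and the elements that compete with one another change as we select. We therefore round one element at a time. Each step deletes at most one unit of mass from $x$ to make room.

**Algorithm 2 (rounding in a general matroid).** Start with $X=\emptyset$ and repeat while $x\ne0$.

1. Divide the support of $x$ into parallel classes of $M/X$. For each class $C$, compute the deletion vector $q_C$ of Lemma A.1.
2. Choose a class $C$ and an element $e\in C$ maximizing
$$
\bigl(1+x(C)\bigr)\ \mathbb E f\bigl(e\mid X\cup R(T(x-q_C))\bigr).
$$
3. Add $e$ to $X$ and replace $x$ by $x-q_C$.

**Theorem 2.** *There are absolute constants $K,\gamma_0>0$ such that the following holds for $\gamma\le\gamma_0$ and $T=\sqrt\gamma-K\gamma$. For every matroid, under Assumption 1, Algorithms 1 and 2 return in time $\mathrm{poly}(n,1/\gamma,1/\varepsilon)$ an independent set $X$ with*

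$$
\mathbb E f(X)\ge(1-e^{-\gamma T}-\varepsilon)\,\mathrm{OPT}.
$$

The proof shows that only parallel pairs matter to leading order. The factor $1+x(C)$ in step 2 is what preserves the leading constant of Theorem 1.

### 3.3 Optimality

**Theorem 3.** *For every $\gamma\in(0,1)$ and $\varepsilon>0$ there is $c>0$ such that, for infinitely many $n$, there is a partition matroid on $n$ elements with all quotas equal to one and the following property. Every randomized algorithm that makes at most $e^{cn}$ evaluations has expected utility at most $(\alpha(\gamma)+\varepsilon)\,\mathrm{OPT}$ on some $\gamma$-weakly submodular utility.*

The hard instance hides one good modality in each group among many decoys. Weak submodularity forces the hidden modalities to have a large total marginal value at every poor set. The instance concentrates this value in groups that are already occupied, where a feasible solution cannot collect it.

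**Corollary 1.** *The optimal ratio with polynomially many evaluations is exactly $\alpha(\gamma)$ for partition and transversal matroids. For general matroids it is $\gamma^{3/2}-O(\gamma^2)$.*

At $\gamma=1$ we have $\alpha=1-1/e$, and the lower bound is that of Nemhauser and Wolsey (1978).

## 4 Related Work

**Modality and feature selection.** Krause and Guestrin (2005) and Cheng et al. (2022) treat exact and approximate conditional independence. Das and Kempe (2011) and Elenberg et al. (2018) bound the submodularity ratio for regression and for objectives with restricted strong concavity.

**Weak submodularity and matroids.** Chen, Feldman and Karbasi (2018) obtained ratio $(1+1/\gamma)^{-2}$. The closest work is Fu et al. (2026), whose Poisson exchange algorithm approaches $1-(\gamma/(2-\gamma))^{\gamma^2/(2(1-\gamma))}$ for every matroid. Theorem 1 improves this for transversal matroids, and Theorem 2 improves it for all matroids when $\gamma$ is small. Thiery and Ward (2022) obtain better ratios under an additional two-sided condition. Ward and Feldman (2026) and Zhang et al. (2026) study the ordinary greedy algorithm. We know of no earlier bound against all algorithms that improves on the $1-e^{-\gamma}$ of Harshaw et al. (2019).

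**Techniques.** Stopping continuous greedy early to help a later rounding step appears in Feldman, Naor and Schwartz (2011). Hiding a planted solution goes back to Nemhauser and Wolsey (1978). The gradual transition between a symmetric and a planted function follows Vondrák (2013). The function $\rho_3$ in our construction is a continuous analogue of the instance of Harshaw et al. (2019).

## 5 Conclusion

Under matroid constraints, the achievable fraction of a weakly submodular utility scales as $\gamma^{3/2}$, compared with $\gamma$ under a cardinality constraint. We found the exact threshold for partition and transversal matroids, and the exact leading term for all matroids. Whether every matroid admits the ratio $\alpha(\gamma)$ at each fixed $\gamma$ remains open.

## Appendix A. Preliminaries for the Proofs

We use three elementary facts.

- **(P1)** $R(y+y')$ is distributed as the union of independent copies of $R(y)$ and $R(y')$. Also, $R(y)$ is the set of values of a $\mathrm{Poisson}(|y|)$ number of independent draws from $y/|y|$.
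- **(P2)** If $y'\le y$ and $G\ge0$, then $\mathbb E G(R(y'))\le e^{|y-y'|}\,\mathbb E G(R(y))$. This holds because $R(y-y')$ is empty with probability $e^{-|y-y'|}$.
- **(P3)** $\partial_eF(y)=\mathbb E f(e\mid R(y))$.

**Lemma A.1.** *Let $x\in P(M)$, and let $C$ be a parallel class of $M$ restricted to the support of $x$. In polynomial time one can find $q_C\ge0$ such that $|q_C|\le1$, $q_C=x$ on $C$, $q_C\le x/2$ outside $C$, and $x-q_C\in P(M/e)$ for every $e\in C$.*

*Proof.* Restrict $M$ to the support of $x$. Outside $C$, the matroid $M/e$ has no loops and is the same for all $e\in C$. Let $Q$ be the set of $w\in P(M/e)$ with $w\le x$. These vectors vanish on $C$.

All maximal points of $Q$ have the same coordinate sum (Edmonds, 1970). This sum is at least $|x|-1$. To see this, write $x$ as a convex combination of independent sets, and delete at most one element from each to make it independent in $M/e$.

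Take a maximal $w_1\in Q$. The restriction of $x-w_1$ to the complement of $C$ has total mass at most $1$ and is supported on non-loops, so it lies in $Q$. Extend it to a maximal $w_2\in Q$. Then $w_1+w_2\ge x$ outside $C$, and $q_C=x-(w_1+w_2)/2$ has the required properties. Maximal points are found in polynomial time by raising one coordinate at a time (Cunningham, 1984). ∎

The next lemma contains the numerical part of the lower bound.

**Lemma A.2.** *Let $\beta\in[0,1)$ and $t,r\in[0,1]$. Put*

$$
p=e^{-t},\qquad g=te^{-t},\qquad b=p-g,\qquad D=1-\beta b .
$$

*Let $D'\in[D,1]$, $w_0\le\min(p,1-r)$ and $w_1\ge(g-r)_+$. Put $\xi=g(1-r)-w_1$ and $Z=re^{\beta\xi/D'}$. Then $Z\le1$, and*

$$
1-Z^{1-\beta}\le 1-r-\beta\xi/D, \tag{2}
$$

$$
1-Z^{1-\beta}\le(1-r-\beta w_0+\beta w_1)/D. \tag{3}
$$

*Proof.* We have $D\ge1-\beta+\beta g\ge\beta g$. Hence $\beta\xi/D'\le1-r$ and $Z\le re^{1-r}\le1$.

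After substituting $w_1=g(1-r)-\xi$, both claims are lower bounds on $Z^{1-\beta}-\beta\xi/D$ by quantities that do not involve $\xi$. This expression is nonincreasing in $\xi$, because $Z\le1$ and $D'\ge D$. So we may give $\xi$ its largest value,

$$
\xi=\min(g,r)-gr\ge0 .
$$

We may then also take $D'=1$ and $w_0=\min(p,1-r)$.

*Inequality (2).* Since $r^\beta\le1-\beta+\beta r$,

$$
Z^{1-\beta}\ge r^{1-\beta}\ge r+\frac{\beta\, r(1-r)}{1-\beta+\beta r}.
$$

Also $\xi/D\le(\min(g,r)-gr)/(1-\beta+\beta g)$. As a function of $g\in[0,1]$, this bound is largest at $g=r$. This proves (2).

*Inequality (3).* The claim now reads

$$
(re^{\beta\xi})^{1-\beta}\ \ge\ \frac{r+\beta\min(g,r)-\beta(r-1+p)_+}{1-\beta b}. \tag{4}
$$

It is an equality at $r=0$ and at $r=1$. Note that $g\le1-p$. On $[1-p,1]$, the left side is $(re^{\beta g(1-r)})^{1-\beta}$, which is concave in $r$, and the right side is affine. So it suffices to treat $0<r\le1-p$.

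Put $v=\min(1,g/r)$. In this range, (4) says that $\Psi(\beta)\ge0$, where

$$
\Psi(\beta)=\beta\log\tfrac1r+\beta(1-\beta)\xi+\log(1-\beta b)-\log(1+\beta v).
$$

We have $\Psi(0)=0$ and $\Psi(1)=\log\frac{1-p+g}{r+\min(g,r)}\ge0$. The second derivative

$$
\Psi''(\beta)=-2\xi-\frac{b^2}{(1-\beta b)^2}+\frac{v^2}{(1+\beta v)^2}
$$

is nonincreasing, so $\Psi'$ is concave. If $\Psi'(0)>0$, then $\Psi$ first increases and then possibly decreases, and therefore $\Psi\ge0$ on $[0,1]$.

It remains to check that $\Psi'(0)=\log\frac1r+\xi-b-v$ is positive. Its derivative in $r$ is $-1/r+1-g$ for $r<g$ and $-1/r-g+g/r^2$ for $r>g$. Both are negative, so the minimum is at $r=1-p$. There,

$$
\Psi'(0)=-\log(1-p)-p-\frac{tp^3}{1-p}\ \ge\ p^2\Bigl(\frac12+\frac p3+\frac{p^2}4-\sqrt p\Bigr),
$$

where we used $t\le2\sinh(t/2)=(1-p)/\sqrt p$. By the AM–GM inequality, $\sqrt p\le\frac25+\frac58p$. So the bracket is at least $\frac1{10}-\frac7{24}p+\frac14p^2$. This quadratic has negative discriminant and is therefore positive. ∎

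## Appendix B. Missing Proofs

### B.1 Proof of Proposition 1

Let $\Theta$ be independent of $Y$ and take values among the positive values of $f$ and $\infty$, with $\Pr(\Theta\le f(S))=f(S)$ for every $S$. For each set $A$ with $f(A)\ge\Theta$, independently give the members of $A$ uniformly random bits whose XOR is $Y$. A modality consists of $\Theta$ and all bits given to it.

If $f(S)\ge\Theta$, then $S$ determines $Y$. Otherwise, by monotonicity, $S$ contains none of these sets $A$, and its bits are independent of $Y$. Both formulas follow. ∎

### B.2 Proof of Proposition 2

Every singleton is feasible, so Assumption 1 gives $f(V)\le n\,\mathrm{OPT}/\gamma$. By Hoeffding's inequality, polynomially many samples estimate all weights to within $\kappa\,\mathrm{OPT}$ with probability at least $1-\kappa$, for any inverse polynomial $\kappa$. Suppose this happens.

Put $s=T/L$, and let $O$ be optimal. For $e\in B_\ell$, the set $R(s\mathbf 1_{B_\ell})$ equals $\{e\}$ with probability at least $se^{-sn}$. By (P1) and monotonicity,

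$$
\begin{aligned}
F(y+s\mathbf 1_{B_\ell})-F(y)
&\ge se^{-sn}\sum_{e\in B_\ell}\mathbb E f(e\mid R(y))\\
&\ge se^{-sn}\Bigl(\sum_{e\in O}\mathbb E f(e\mid R(y))-2n\kappa\,\mathrm{OPT}\Bigr)\\
&\ge se^{-sn}\bigl(\gamma(\mathrm{OPT}-F(y))-2n\kappa\,\mathrm{OPT}\bigr).
\end{aligned}
$$

Iterating gives $F(Tx)\ge\bigl(1-\exp(-\gamma Te^{-sn})-2n\kappa\bigr)\mathrm{OPT}$. Take $L$ and $1/\kappa$ to be large multiples of $n/\varepsilon$. ∎

### B.3 Proof of Theorem 1

Every selected element has its own slot, so $X$ is independent. A *draw* from a slot means the element placed there by a uniformly random $B_\ell$, or nothing if that slot is unused. By (P1), $R(\tau x)$ is the union over all slots of $\mathrm{Poisson}(\tau)$ many independent draws. We replace these by exactly one draw, one slot at a time.

Condition on the set $A$ contributed by the other slots. Let $m$ be the expected marginal value at $A$ of one draw from the current slot. By Assumption 1, $j\ge2$ draws have expected marginal value at most $jm/\gamma$. So $\mathrm{Poisson}(\tau)$ many draws have expected marginal value at most

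$$
\Bigl(\tau e^{-\tau}+\frac{\tau-\tau e^{-\tau}}{\gamma}\Bigr)m=m,
$$

by (1). No replacement lowers the expected utility. Hence $\mathbb E f(X)\ge \mathbb E F(\tau x)$, and Proposition 2 completes the proof. ∎

### B.4 Proof of Theorem 2

By Lemma A.1, Algorithm 2 maintains $x\in P(M/X)$. It stops within $n$ steps, with $X$ independent and $x=0$. By Proposition 2, it suffices to show that no step lowers $\mathbb E f(X\cup R(Tx))$.

The function $f(\cdot\mid X)$ satisfies Assumption 1, so we may assume $X=\emptyset$. We first treat expectations as exact. All $O(\cdot)$ constants below are absolute, and we use only that $T^2\le\gamma$ and that $T$ is small. Put $y=Tx$ and $R=R(y)$. For each class $C$ define

$$
a_C=x(C)\le1,\qquad m_C=\max_{e\in C}\mathbb E f\bigl(e\mid R(y-Tq_C)\bigr),\qquad \mu_C=\max_{e\in C}\mathbb E f(e\mid R\setminus C).
$$

Let $m=\max_Cm_C$ and $\mu=\max_C\mu_C$.

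**Step 1: a crude bound for small sets.** Let $W$ consist of at most $j$ elements of the support. Let $U$ be the union of their classes, so that $y(U)\le jT$. Then

$$
f(W\mid R)\le f\bigl(W\cup(R\cap U)\mid R\setminus U\bigr)\le\frac1\gamma\sum_{e\in W\cup(R\cap U)}f(e\mid R\setminus U).
$$

The sets $R\cap U$ and $R\setminus U$ are independent, and $\mathbb E|R\cap U|\le jT$. By (P2), $\mathbb E f(e\mid R\setminus U)\le e^{jT}\mu$ for each $e\in U$. Therefore

$$
\mathbb E f(W\mid R)\le 2je^{j}\mu/\gamma. \tag{5}
$$

**Step 2: $\mu=O(m)$.** Fix a class $C$, and let $w$ be the restriction of $Tq_C$ to the complement of $C$. Let $y^\circ$ equal $y-2w$ outside $C$ and $0$ on $C$. By Lemma A.1, $y^\circ\ge0$ and $|y-y^\circ|\le2T$. By (P2), the bound (5) also holds for $R^\circ=R(y^\circ)$, with an extra factor $e^2$.

We can write $R\setminus C=R^\circ\cup J$, where $J$ consists of $N\sim\mathrm{Poisson}(2|w|)$ draws from $w/|w|$. The set $R(y-Tq_C)$ has the same description with $\mathrm{Poisson}(|w|)$ many draws. Doubling a Poisson mean multiplies the probability of the value $j$ by at most $2^j$. So, for $e\in C$,

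$$
\mathbb E\bigl[f(e\mid R^\circ\cup J);\,N\le j\bigr]\le2^jm_C. \tag{6}
$$

On the event $N\ge3$, use $f(e\mid R^\circ\cup J)\le f(J\cup\{e\}\mid R^\circ)$ and (5). This gives

$$
\mu_C\le4m_C+\sum_{j\ge3}\frac{(2T)^j}{j!}\cdot\frac{2(j+1)e^{j+3}\mu}{\gamma}\le4m+O(T)\mu .
$$

Maximizing over $C$ yields $\mu\le8m$ for small $T$.

**Step 3: a sharp gradient bound.** Let $0\le z\le y$ with $|y-z|\le T$, and let $e\in C$. We claim that

$$
\partial_eF(z)\le\frac{2z(C)\,m_C}{\gamma}+O(m). \tag{7}
$$

By (P2) and (P3), $\partial_eF(z)\le e^T\,\mathbb E f(e\mid R^\circ\cup J\cup J_0)$. Here $J_0$ consists of $N_0\sim\mathrm{Poisson}(z(C))$ draws from $C$, with probabilities proportional to $z$. Three events cover all cases.

- The event $N_0=0$ contributes at most $\mu$ to the expectation.
- Suppose $N_0=1$ and $N=0$, with $J_0=\{e'\}$. Assumption 1 bounds the marginal by $(f(e\mid R^\circ)+f(e'\mid R^\circ))/\gamma$. By (6) with $j=0$, this event contributes at most $2z(C)m_C/\gamma$.
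- The variable $N_0+N$ is Poisson with mean at most $2T$. As in Step 2, the event $N_0+N\ge2$ contributes $O(T^2\mu/\gamma)=O(\mu)$.

Since $\mu\le8m$ and $(e^T-1)z(C)/\gamma=O(1)$, the claim follows.

**Step 4: one rounding step.** Let $C$ be the chosen class, and put $a=a_C$. By the selection rule, every class $C'$ satisfies

$$
2a_{C'}m_{C'}\le(1+a_{C'})m_{C'}\le(1+a)m_C .
$$

The second inequality also gives $m\le2m_C$. The vector $q_C$ has mass $a$ on $C$ and mass at most $1-a$ elsewhere. Integrating (7) along $z=y-sq_C$ for $s\in[0,T]$, we get

$$
\begin{aligned}
F(y)-F(y-Tq_C)
&\le\int_0^T\Bigl(\frac{2a^2(T-s)}{\gamma}+\frac{(1-a)(1+a)T}{\gamma}+O(1)\Bigr)m_C\,ds\\
&\le\Bigl(\frac{T^2}\gamma+KT\Bigr)m_C
\end{aligned}
$$

for an absolute constant $K$. With $T=\sqrt\gamma-K\gamma$ and $\gamma$ small, the last factor is at most $1$. Adding the chosen element then gains exactly $m_C$, so the step loses nothing.

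Finally, if the expectations are estimated to within $\kappa\,\mathrm{OPT}$ as in B.2, the same calculation loses $O(\kappa)\mathrm{OPT}$ per step. Take $\kappa$ to be a small multiple of $\varepsilon/n$. ∎

### B.5 Proof of Theorem 3

Put $\eta=1-\gamma>0$ and fix a small $\delta>0$. Constants written $C$ or $O(\cdot)$ depend only on $\gamma$ and $\delta$. There are $k$ groups of equal size, each with quota one. A planted set $H$ contains one element from each group, and all other elements are *decoys*. We also allow $H=\emptyset$, which gives the symmetric instance.

**Step 1: the construction.** Relative to a set $S$, call a group *empty* if it is disjoint from $S$. Call it *lone* if its intersection with $S$ is a single decoy. Put $h=h(S)=|S\cap H|/k$, and let $\sigma_H(S)=(\nu,\omega,d,z)$, where

$$
\nu=\frac{|S\setminus H|}k,\qquad\omega=1-h,\qquad d=\frac{\#\text{lone groups}}k,\qquad z=\frac{\#\text{empty groups}}k .
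$$

This vector lies in the convex set $\{0\le d\le\nu,\ \omega\in[0,1],\ z\in[0,1]\}$.

Let $g(T)=te^{-t}$ with $t=\min(T,1)$. This function is concave, and its derivative is Lipschitz with values in $[0,1]$. Define $T\ge0$ by

$$
T-\eta\,\omega\,g(T)=\nu-\eta d. \tag{8}
$$

The left side has $T$-derivative at least $\gamma$. So $T$ is well defined and has a bounded Lipschitz gradient. Also $T\ge\gamma\nu$. Define

$$
\rho_1=(\omega e^{-T})^\gamma,\qquad\rho_2=z^\gamma,\qquad\rho_3=(\omega e^{-\nu})^\gamma .
$$

With $U_1,\dots,U_4$ independent and uniform on $[0,\delta]$, set

$$
\Phi=\mathbb E\max\{\rho_1+U_1,\ \rho_2+\delta+U_2,\ \rho_3+\delta+U_3,\ 3\delta+U_4\},
$$

$$
u_H(S)=\Phi(\sigma_H(\emptyset))-\Phi(\sigma_H(S)).
$$

As a function of $(\rho_1,\rho_2,\rho_3)$, $\Phi$ is convex. Its partial derivative $\lambda_i$ is the probability that term $i$ attains the maximum, and it is Lipschitz. Call $i$ *active* if $\lambda_i>0$. Then:

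- if $i$ is active, then $\rho_i>\delta$;
- if $1$ is active, then $\rho_1>\rho_2$ and $\rho_1>\rho_3$.

By the first property, $\Phi$ does not depend on $\rho_i$ near the singularity of $\rho_i$ at $\omega=0$ or $z=0$. Thus $\Phi$ has a bounded Lipschitz gradient as a function of $\sigma$. By (8), the second property gives

$$
1\text{ active}\quad\Longrightarrow\quad z\le\omega e^{-T}\ \text{ and }\ d\ge\omega\, g(T). \tag{9}
$$

**Step 2: inequalities for the active terms.** Fix disjoint sets $S$ and $W$, and let $S'=S\cup W$. Unprimed quantities refer to $\sigma_H(S)$, and primed ones to $\sigma_H(S')$. For $e\notin S$, define

$$
v_e=k\bigl(\sigma_H(S\cup\{e\})-\sigma_H(S)\bigr),\qquad v_e^\circ=k\bigl(\sigma_\emptyset(S\cup\{e\})-\sigma_\emptyset(S)\bigr).
$$

For active $i$, let $A_i(v)=-\nabla\rho_i\cdot v/(\gamma\rho_i)$. Write $g=g(T)$, let $b$ be the derivative of $g$ at $T$, and put $D=1-\eta\omega b\ge\gamma$. Differentiating (8) gives

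$$
A_1(v)=\frac{v_\nu-\eta v_d+\eta g v_\omega}{D}-\frac{v_\omega}\omega,\qquad A_2(v)=-\frac{v_z}z,\qquad A_3(v)=v_\nu-\frac{v_\omega}\omega .
$$

**Claim.** For every active $i$, we have $A_i(v_e)\ge0$, and

$$
1-\frac{\rho_i'}{\rho_i}\le\frac1k\sum_{e\in W}A_i(v_e),\qquad\quad 1-\frac{\rho_i'}{\rho_i}\le\frac1k\sum_{e\in W}\bigl(A_i(v_e^\circ)+Ch\bigr). \tag{10}
$$

*The case $i=2$.* We have $1-(z'/z)^\gamma\le(z-z')/z$. Both $A_2(v_e)$ and $A_2(v_e^\circ)$ equal $1/z$ if the group of $e$ is empty, and $0$ otherwise. The claim follows.

In the other two cases $\omega\ge\delta^{1/\gamma}$, so $1/\omega=1+O(h)$. Put $r=\omega'/\omega$.

*The case $i=3$.* We have $1-\rho_3'/\rho_3\le(1-r)+(\nu'-\nu)$. The weight $A_3(v_e)$ is $1$ for a decoy and $1/\omega$ for a planted element, while $A_3(v_e^\circ)=1$. The claim follows.

*The case $i=1$.* Let $c_e$ be $1$ if the group of $e$ is empty, $-1$ if it is lone, and $0$ otherwise. Then

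$$
A_1(v_e)=
\begin{cases}
(1-\eta c_e)/D, & e\notin H,\\[2pt]
1/\omega+\eta\,(\mathbf 1[c_e=-1]-g)/D, & e\in H.
\end{cases}
$$

These weights are nonnegative, because $b+g\le1$ implies $D\ge\eta g$. The $d$-coordinate of $v_e^\circ$ is at most $c_e$, so

$$
A_1(v_e^\circ)\ge(1-\eta c_e)/D\qquad\text{for every }e\notin S. \tag{11}
$$

Put $B=\frac1k\sum_{e\in W\setminus H}(1-\eta c_e)$. The set $W$ has $k\omega(1-r)$ planted elements. Let $k\omega w_0$ of them lie in empty groups and $k\omega w_1$ in lone groups. We first check that

$$
(\nu'-\eta d')-(\nu-\eta d)\le B/\gamma+\eta\omega w_1. \tag{12}
$$

Multiply by $k$ and consider a group that receives $j$ decoys.

- If the group was not lone, it contributes at most $j$ to the left side. This is covered because $1-\eta c_e\ge\gamma$.
- If it was lone and $j\ge1$, it contributes $j+\eta\le j(1+\eta)$.
- If it was lone and $j=0$, it contributes $\eta$ if it receives its planted element, and $0$ otherwise.

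This proves (12).

Put $\beta=\eta\omega$, $\xi=g(1-r)-w_1$ and $D'=1-\eta\omega'b\in[D,1]$. Subtract the two instances of (8), and use (12) together with $g(T')\le g+b(T'-T)$. This gives

$$
D'(T'-T)\le B/\gamma-\beta\xi .
$$

Consequently $\rho_1'/\rho_1\ge e^{-B/D}Z^\gamma$, where $Z=re^{\beta\xi/D'}$.

We now apply Lemma A.2 with $t=\min(T,1)$. By (9), $w_0\le z/\omega\le e^{-t}$, and clearly $w_0\le1-r$. At most $k\omega'$ lone groups fail to receive their planted element, so (9) also gives $w_1\ge d/\omega-r\ge g-r$. The hypotheses therefore hold. Since $Z\le1$ and $\gamma\le1-\beta$,

$$
1-\rho_1'/\rho_1\le B/D+1-Z^{1-\beta}.
$$

The term $B/D$ equals $\frac1k\sum_{e\in W\setminus H}A_1(v_e)$. The right side of (2) equals $\frac1k\sum_{e\in W\cap H}A_1(v_e)$. This proves the first inequality in (10). The right side of (3) equals

$$
\frac1k\sum_{e\in W\cap H}\frac{1/\omega-\eta c_e}{D}.
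$$

Together with (11) and $1/\omega=1+O(h)$, this proves the second inequality, and hence the claim.

**Step 3: inequalities for $u_H$.** By convexity, $u_H(W\mid S)\le\sum_i\lambda_i(\rho_i-\rho_i')$. Multiply (10) by $\gamma\lambda_i\rho_i$ and sum over active $i$, noting that $\sum_i\gamma\lambda_i\rho_iA_i(v)=-\nabla\Phi\cdot v$. The gradient of $\Phi$ is Lipschitz and $\|\sigma_H(S)-\sigma_\emptyset(S)\|\le3h$. So, with $\nabla\Phi$ evaluated at $\sigma_H(S)$,

$$
u_H(e\mid S)=-\frac{\nabla\Phi\cdot v_e}k+O(k^{-2}),\qquad u_\emptyset(e\mid S)=-\frac{\nabla\Phi\cdot v_e^\circ}k+O\Bigl(\frac hk+k^{-2}\Bigr).
$$

We obtain

$$
\gamma\,u_H(W\mid S)\le\sum_{e\in W}u_H(e\mid S)+\frac{C|W|}{k^2}, \tag{13}
$$

$$
\gamma\,u_H(W\mid S)\le\sum_{e\in W}u_\emptyset(e\mid S)+C\Bigl(h+\frac1k\Bigr)\frac{|W|}k, \tag{14}
$$

$$
-\frac C{k^2}\le u_H(e\mid S)\le\frac Ck,\qquad|u_H(S)-u_\emptyset(S)|\le Ch. \tag{15}
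$$

All three also hold for $H=\emptyset$.

**Step 4: hiding the planted set.** Take a small $\theta>0$, put $\theta_0=\theta e^{-1/\theta}$, and let $k\ge1/\theta_0$. Define

$$
\zeta(h)=
\begin{cases}
0,&h\le\theta_0,\\
\theta\log(h/\theta_0),&\theta_0\le h\le\theta,\\
1,&h\ge\theta.
\end{cases}
$$

For $h\le h'$ we have $h\,(\zeta(h')-\zeta(h))\le\theta(h'-h)$. Write $\zeta=\zeta(h(S))$ and $\zeta'=\zeta(h(S'))$, and define

$$
\tilde u(S)=\zeta\,u_H(S)+(1-\zeta)\,u_\emptyset(S).
$$

Then

$$
\tilde u(W\mid S)=\zeta'u_H(W\mid S)+(1-\zeta')u_\emptyset(W\mid S)+(\zeta'-\zeta)\bigl(u_H(S)-u_\emptyset(S)\bigr). \tag{16}
$$

By (15), the last term is $O(\theta|W|/k)$. When $W=\{e\}$, we also have $\zeta'-\zeta\le\theta/(\theta_0k)\le\theta$. Hence

$$
\tilde u(e\mid S)=\zeta\,u_H(e\mid S)+(1-\zeta)\,u_\emptyset(e\mid S)+O(\theta/k). \tag{17}
$$

For general $W$, bound (16) using (13) with weight $\zeta$, (14) with weight $\zeta'-\zeta$, and (13) for $H=\emptyset$ with weight $1-\zeta'$. The weight $\zeta'-\zeta$ is nonzero only if $h<\theta$. Comparing with (17), we find a constant $C_1$, independent of $\theta$ and $k$, such that

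$$
\gamma\,\tilde u(W\mid S)\le\sum_{e\in W}\tilde u(e\mid S)+\frac{C_1\theta|W|}k,\qquad\tilde u(e\mid S)\ge-\frac{C_1\theta}k .
$$

Choose $\theta$ with $C_1\theta\le\eta\delta$, and set

$$
f_H(S)=\tilde u(S)+\delta|S|/k .
$$

The linear term adds $\delta/k$ to each marginal and $\eta\delta|W|/k$ to the slack in Assumption 1. So $f_H$ is a utility and satisfies Assumption 1 exactly.

**Step 5: the gap.** We have $1+\delta\le\Phi(\sigma_H(\emptyset))\le1+2\delta$. At $S=H$, all three $\rho_i$ vanish and $\Phi\le4\delta$. Therefore

$$
f_H(H)\ge1-3\delta .
$$

In the symmetric instance, a feasible set has $\omega=1$ and $d=\nu\le1$. Equation (8) becomes $T-\eta g(T)=\gamma\nu\le\gamma$, so $T\le\tau$ by (1). Hence $\Phi\ge\rho_1\ge e^{-\gamma\tau}$, and

$$
f_\emptyset(S)\le\alpha(\gamma)+3\delta\qquad\text{for every feasible }S .
$$

**Step 6: indistinguishability.** Since $T\ge\gamma\nu$, there is a constant $\Lambda$ such that $|S|>\Lambda k$ forces $\rho_1,\rho_3\le\delta$ in every instance. For such sets $\Phi$ depends only on $z$, so $f_H(S)=f_\emptyset(S)$.

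Give each group $\lceil2\Lambda/\theta_0\rceil$ elements, so that $n=\Theta(k)$ for fixed $\gamma$ and $\delta$. Choose the planted elements independently and uniformly. For a fixed $S$ with $|S|\le\Lambda k$, the mean of $h(S)$ is at most $\theta_0/2$. By Hoeffding's inequality,

$$
\Pr\bigl(f_H(S)\ne f_\emptyset(S)\bigr)\le\Pr\bigl(h(S)>\theta_0\bigr)\le e^{-\theta_0^2k/2}.
$$

Fix the random bits of an algorithm that makes at most $Q$ evaluations, and run it on $f_\emptyset$. Except with probability $(Q+1)e^{-\theta_0^2k/2}$, the function $f_H$ agrees with $f_\emptyset$ on all its queries and on its output. In that case the run on $f_H$ is identical. Averaging, there is some $H$ on which the expected approximation ratio is at most

$$
\frac{\alpha(\gamma)+3\delta}{1-3\delta}+(Q+1)e^{-\theta_0^2k/2}.
$$

Take $\delta$ small, then $c$ small, and then $k$ large. For $Q\le e^{cn}$, this bound is at most $\alpha(\gamma)+\varepsilon$. ∎

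### B.6 Proof of Corollary 1

The first statement combines Theorems 1 and 3. For the second, rewrite (1) as

$$
\gamma=\frac{\tau(1-e^{-\tau})}{1-\tau e^{-\tau}}=\tau^2+\frac{\tau^3}2+O(\tau^4).
$$

Thus $\tau=\sqrt\gamma-O(\gamma)$. The upper bound $\alpha(\gamma)$ from Theorem 3 and the guarantee $1-e^{-\gamma(\sqrt\gamma-K\gamma)}$ from Theorem 2 are then both $\gamma^{3/2}-O(\gamma^2)$. ∎
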